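# Fast Distributed Optimization using Trust without Identities

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we determine when stochastic trust observations allow exact distributed optimization if a receiver cannot tell who sent a packet. In every round, an attacker may send each agent up to $M$ packets that use new names, impersonate legitimate agents, or replay their packets. Trust can then no longer be accumulated per neighbor. We introduce the Authenticate-and-Zoom (AZ) algorithm, which classifies no neighbors and converges geometrically to the nominal optimum over directed graphs for every $M$.

We classify all trust sensors with finitely many output values. Depending on how the laws of genuine observations meet the convex hull, the affine hull, and the support of the forged laws, the optimal rate is zero, $e^{-\Theta(M)}$, $\Theta(1/M)$, or bounded away from zero. If expected trust is only known to be at least $1/2+\epsilon$ for genuine packets and at most $1/2-\epsilon$ for forged ones, the optimal rate scales as $((16+o(1))\epsilon^2)^M$ for small $\epsilon$. It is attained by multiplying transformed observations instead of adding them. For genuine laws of full support, we also give the exact condition for solvability over time-varying graphs.

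## 1 Introduction

In this work, we study a group of agents that minimize the sum of their strongly convex cost functions over a directed network under attack. Physical measurements, such as wireless fingerprints, give a noisy indication of whether a transmission is trustworthy [1], [2]. Such trust observations allow resilience against any number of malicious agents [3], [4]. In particular, Dayı, Akgün, Gil, Yemini, and Nedić [5] proved that their RP3 algorithm converges geometrically in expectation to the optimum of the legitimate agents.

These guarantees require that each observation be credited to the agent that really made the transmission. A receiver sums the observations of each neighbor, and after a finite time it has classified all of them correctly. However, the Sybil and man-in-the-middle attacks that motivate trust observations [2] are attacks on identity itself. Suppose that observations have mean $1/2+\epsilon$ for legitimate transmissions and $1/2-\epsilon$ for malicious ones, and that they are credited to the name written in the packet. If the attacker replays each packet of a legitimate agent twice, the average for that name drops below $1/2$ and the agent is excluded forever. Digital signatures do not prevent this, because a replay carries a valid signature.

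Our goal is to find out what trust observations can achieve when packets cannot be attributed. Let $\mathcal P$ and $\mathcal Q$ be the convex sets of laws that an observation can have for a genuine and a forged packet, respectively. Our contributions are as follows.

1. We introduce the AZ algorithm. On static graphs it converges geometrically, for every number $M$ of forged packets, whenever $\mathcal P$ and $\mathcal Q$ are strictly separated. It needs no knowledge of the neighbors and no bound on the solution or on the forged values (Theorem 1). Under the usual assumption on expected trust, it can also be run without knowing $M$ or $\epsilon$ (Proposition 1).

2. We determine the optimal rate as a function of $M$ for every sensor with finitely many output values (Theorem 2). It is given by the first row that applies:

   | Some law in $\mathcal P$ | Optimal rate |
   |---|---|
   | belongs to $\mathcal Q$ | convergence is impossible |
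   | belongs to the affine hull of $\mathcal Q$ | $e^{-\Theta(M)}$ |
   | takes only values that forged packets can produce | $\Theta(1/M)$ |
   | none of the above | bounded away from $0$ |

3. We show that if the two expected trust values equal $1/2\pm\epsilon$, the rate has order $\epsilon^2/M$ for small $\epsilon$. If these values are only bounds, each additional forged packet asymptotically slows the best algorithm by a factor $(1+o(1))/(16\epsilon^2)$ (Theorem 3). The loss comes from the attacker's freedom to look *less* trustworthy.

4. We show that over time-varying graphs the affine hull decides whether the problem is solvable at all (Theorem 4). When it is, the attacker may take over every link in all but one of every $B$ rounds, for any fixed $B$.

## 2 Related Works

Trust observations were derived from wireless signals in [1]. They have been used for consensus [3], for optimization with diminishing step sizes [4], and for learning the legitimate agents of a directed graph [6]. The closest work to ours is [5], from which we take the optimization problem and the goal of a geometric rate in expectation. Neighbors pool their opinions in [7]. The work [8] allows a fixed set of agents to attack intermittently, provided they attack often enough to be detected. In [3]–[8], observations are indexed by a persistent sender, and an attacker cannot add observations to the record of a legitimate agent. Impersonation is considered in [9], where fingerprint comparison is combined with value filtering on robust graphs to reach consensus. To our knowledge, neither exact optimization nor limits on its rate have been established for unattributed trust observations.

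Conditions under which an attacker can imitate a legitimate source are classical for arbitrarily varying channels [10] and keyless authentication [11]. For a single stream of samples with adversarially chosen laws, the relevant objects are convex hulls [12]. In our problem, one genuine sample is shuffled among many forged ones, and this is why the affine hull appears. The mixture decomposition in our lower bound resembles those used for privacy amplification by shuffling [13]. Our tests use two known devices: unbiased reweighting, as in learning with noisy labels [14], and the fact that biases multiply under parity [15].

Correcting errors in an interactive computation at constant overhead is the subject of interactive coding [16]. We use instead a radius that doubles and halves. This idea comes from zooming quantizers [17] and trust-region methods with random models [18]. Optimization with randomly corrupted gradients is studied in [19], [20]. We give a short self-contained analysis, since we need all agents to reach the exact optimum geometrically even when they are fooled in different ways.

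## 3 Problem Formulation

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. The expectation of a function $w$ under a law $P$ is $P[w]$, and $\chi^2(P\|Q)=Q[(dP/dQ-1)^2]$. The affine hull of a set $\mathcal Q$ is $\operatorname{aff}\mathcal Q$.

### 3.2 Problem Setup

The legitimate agents have distinct names, which form an unknown nonempty set $\mathcal L\subseteq[n]$ with $n\ge2$. They want to find
$$x^*=\arg\min_{x\in\mathcal X}f(x),\qquad f(x)=\frac1{|\mathcal L|}\sum_{i\in\mathcal L}f_i(x).$$

**Assumption 1 (Costs and Constraints).** Each $f_i:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. The set $\mathcal X\subseteq\mathbb R^d$ is closed and convex and has more than one point. We let $\kappa=L/\mu$.

Agent $i$ knows its name, $f_i$, $\mathcal X$, $n$, $\mu$, $L$, and the round number. It does not know its neighbors or its degrees. Round $k$ proceeds as follows.

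1. Each legitimate agent broadcasts at most one packet.
2. The attacker sees these packets and the entire past. It selects a directed graph $\mathcal G[k]$ on $\mathcal L$, subject to Assumption 2. The packets delivered along its edges are called *genuine*.
3. The attacker sends each legitimate agent at most $M\ge1$ further packets of any content. These are called *forged*, even if they are exact copies of genuine packets.
4. Each delivered packet produces a trust observation $\alpha$. A receiver sees only the multiset of pairs (content, $\alpha$).

**Assumption 2 (Connectivity of Network).** One of the following holds.

i) [Static graph]. All $\mathcal G[k]$ equal the same strongly connected graph. We set $B=1$ and $\omega=1$.

ii) [Time-varying graph]. For a known $B$, the union of the graphs over each window $\{tB,\dots,(t+1)B-1\}$ is strongly connected. We set $\omega=1/(Bn^2)$.

### 3.3 Trust Observations

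**Definition 1 (Sensor).** A sensor is a pair $(\mathcal P,\mathcal Q)$ of nonempty convex sets of laws on a set $\mathcal A\subseteq[0,1]$. It is *finite* if $\mathcal A$ is finite and both sets are closed.

**Assumption 3 (Trust Observations).** In each round, the attacker assigns a law in $\mathcal P$ to each genuine packet and a law in $\mathcal Q$ to each forged packet. Given the past and all choices made in that round, the observations are independent and have the assigned laws.

Convexity costs no generality, because the attacker can randomize. Independence across transmissions is also assumed in [3], [7].

Two sensors with $\mathcal A=[0,1]$ are of special interest. Let $\epsilon\in(0,1/2)$, $p=1/2+\epsilon$, and $q=1/2-\epsilon$.

- For the *fixed-mean sensor*, $\mathcal P$ consists of the laws with mean $p$, and $\mathcal Q$ of those with mean $q$. This is the symmetric case of the assumption in [3], [5].
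- For the *threshold sensor*, $\mathcal P$ consists of the laws with mean at least $p$, and $\mathcal Q$ of those with mean at most $q$. This is the type of guarantee derived in [1] and assumed in [7].

With attributed packets, the difference between the two is a matter of presentation. Without attribution, it changes the rate exponentially.

### 3.4 Problem Definition

Let $x_i[k]$ be the estimate of agent $i$ after $k$ rounds. An algorithm *achieves rate* $\gamma$ if, for every instance and every attack, there is a constant $C$ such that
$$\mathbb E\Big[\max_{i\in\mathcal L}\|x_i[k]-x^*\|^2\Big]\le Ce^{-\gamma k}\quad\text{for all }k.$$
Let $\gamma^*(M)$ be the supremum of the rates achievable on static graphs. The supremum is over algorithms that know $M$ and the sensor, with no limit on packet size, computation, or private randomness.

**Problem 1.** Find the sensors for which geometric convergence to $x^*$ is possible, on static and on time-varying graphs.

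**Problem 2.** Determine how $\gamma^*(M)$ depends on $M$.

## 4 Authenticate-and-Zoom (AZ) Algorithm

### 4.1 Background

We use the accelerated projected gradient method FISTA with step size $1/L$. Started at $u_0$, it evaluates $\nabla f$ at $K$ points and returns $u_K\in\mathcal X$ with
$$f(u_K)-f(x^*)\le \frac{2L\|u_0-x^*\|^2}{(K+1)^2},$$
see [21, Theorem 10.34]. Strong convexity and the optimality of $x^*$ give $f(u_K)-f(x^*)\ge\frac\mu2\|u_K-x^*\|^2$. We fix $K=\lceil4\sqrt\kappa\rceil$, so that
$$\|u_K-x^*\|\le\tfrac12\|u_0-x^*\|.\tag{1}$$

### 4.2 Algorithm

Each agent stores an estimate $x_i$ and a radius $R_i$. The algorithm runs in *stages*, and each stage consists of $K+1$ *exchanges*, which we define below.

> **Algorithm 1: Authenticate-and-Zoom, at agent $i$**
>
> Fix any $x_i\in\mathcal X$ and set $R_i=1$. In each stage:
>
> 1. Contribute $x_i$ to an exchange. Let $u_0$ be the vector obtained for the smallest name.
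> 2. Run $K$ steps of FISTA from $u_0$. To evaluate the gradient at a point $u$, contribute $\nabla f_i(u)$ to an exchange and average the vectors obtained. Call the output $\hat x_i$.
> 3. If $\|\hat x_i-x_i\|\le R_i$, *move*: set $x_i\gets\hat x_i$ and $R_i\gets R_i/2$. Otherwise *stay*: keep $x_i$ and set $R_i\gets2R_i$.

#### 4.2.1 Testing contents instead of senders

Time is divided into *blocks* of $T$ rounds, where $T$ is a multiple of $B$. During a block, a legitimate agent either is silent or repeats one packet that includes its own name. Hence, among the packets with the same content $m$ that an agent receives in one round, **at most one is genuine**. We call these packets the *copies* of $m$. At the end of the block, the receiver decides which contents to accept by one of three tests. Each test has a gap $g>0$, and its conditions must hold for all $P\in\mathcal P$ and $Q\in\mathcal Q$.

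- **Support test.** It requires a set $\mathcal A_1\subseteq\mathcal A$ with $Q(\mathcal A_1)=0$ and $P(\mathcal A_1)\ge g$. A content is accepted if one of its copies has an observation in $\mathcal A_1$.

- **Sum test.** It requires $w:\mathcal A\to[-1,1]$ with $Q[w]=0$ and $P[w]\ge g$. The score of $m$ in round $k$ is
$$Z_m[k]=\sum_{\text{copies of }m}w(\alpha).$$

- **Product test** (static graphs only). It requires $\varphi:\mathcal A\to[-1,1]$ with $P[\varphi]\le0$ and $Q[\varphi]\ge\theta>0$. Its gap is $g=\theta^M$, and the score is
$$Z_m[k]=\theta^M-\prod_{\text{copies of }m}\varphi(\alpha).$$

In the last two tests, $Z_m[k]=0$ if $m$ is absent in round $k$, and $m$ is accepted if its total score over the block is at least $g\omega T/2$.

The product test resists replays for the following reason. Each forged copy contributes a factor with positive mean, and a genuine copy contributes a factor with nonpositive mean. Forged copies can therefore shrink the expected product, but they cannot change its sign.

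#### 4.2.2 Exchanging vectors

An exchange has one slot for each name $j\in[n]$, and each slot has $n-1$ blocks. At the start of slot $j$, only agent $j$, if it is legitimate, *holds* a vector, namely its contribution. In each block, every agent $i$ that holds a vector $v$ repeats the packet $(i,v)$. An agent that holds nothing stays silent. If it accepts any contents of this form, it holds the vector of one of them from then on. The vector held at the end of the slot, if any, is the one *obtained for name $j$*.

A packet thus carries one name and one vector in $\mathbb R^d$, and a stage has $b=(K+1)n(n-1)$ blocks.

#### 4.2.3 Adapting the radius

Blocks have constant length, so the tests may fail infinitely often. Unlike in [5], there need not be a time after which the attacker has no influence. The radius keeps the damage of a failure on the scale of the current error, and it grows back if failures have made it too small.

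## 5 Analysis

Assumptions 1–3 hold throughout. We first show that most stages are executed as if there were no attacker. We then show that each of the other stages undoes only a bounded number of stages of progress.

### 5.1 Preliminary Results: Authenticating Contents

We call a block *correct* if the following hold for every legitimate receiver.

(a) Every content it accepts reached it in a genuine packet during the block.

(b) It accepts every content that reached it in a genuine packet in at least $\omega T$ rounds of the block.

Let $\iota=g\omega$ for the support test, and let $\iota=g^2\omega^2/(8(M+n))$ for the other two tests.

**Lemma 1.** *Given any past, a block is incorrect with probability at most $2n^2e^{-\iota T}$.*

*Proof.* For the support test, (a) holds almost surely. For each ordered pair of agents, the probability that $\lceil\omega T\rceil$ genuine deliveries occur and the first $\lceil\omega T\rceil$ all miss $\mathcal A_1$ is at most $(1-g)^{\omega T}$. A union bound gives the claim.

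For the other tests, fix a receiver. Consider the mean of $Z_m[k]$ given the past and the choices made in round $k$. We claim that it is at most $0$ if $m$ has no genuine copy, and at least $g$ if it has one. This is immediate for the sum test. For the product test, independence makes the expected product equal to the product of the expectations. If there are between $1$ and $M$ copies and all are forged, it is at least $\theta^M$. If exactly one copy is genuine, it is at most $0$. This proves the claim.

Let $D_m$ be the total score of $m$ minus the sum of these conditional means, and let $h=g\omega T/2$. If $|D_m|<h$ for all $m$, then (a) and (b) hold. For the product test, recall here that $\omega=1$.

It remains to bound all $D_m$ at once, although the attacker chooses contents adaptively. Reveal the observations one packet at a time for the sum test, and one content at a time for the product test. There are at most $(M+n)T$ steps. Each step adds to a single, already determined $D_m$ a conditionally centered variable that lies in an interval of length $2$. For $\xi>0$, define
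$$Y=1+\sum_m\big(\cosh(\xi D_m)-1\big)\ \ge\ \max_m\cosh(\xi D_m).$$
By Hoeffding's lemma, a step increases $Y$ in conditional expectation by at most
$$(e^{\xi^2/2}-1)\cosh(\xi D_m)\le(e^{\xi^2/2}-1)Y.$$
Since $Y$ starts at $1$, Markov's inequality gives
$$\Pr\big(\max_m|D_m|\ge h\big)\le2\exp\big(\xi^2(M+n)T/2-\xi h\big).$$
With $\xi=h/((M+n)T)$, the right side equals $2e^{-\iota T}$. A union bound over the receivers completes the proof. ∎

We call a stage *good* if all its blocks are correct, and *bad* otherwise. Let $j_0=\min\mathcal L$.

**Lemma 2.** *In a good stage, $\|\hat x_i-x^*\|\le\frac12\|x_{j_0}-x^*\|$ for all $i\in\mathcal L$.*

*Proof.* Consider slot $j$ of an exchange. If $j\notin\mathcal L$, then by (a) and induction no agent ever holds a vector. If $j\in\mathcal L$, then by (a) every vector held is the contribution of $j$.

Suppose that the set $I$ of holders is a nonempty proper subset of $\mathcal L$ at the start of a block. On a static graph, some edge leaves $I$ in all $T$ rounds. On a time-varying graph, each of the $T/B$ windows contains an edge leaving $I$, so one such edge is present in at least $T/(Bn^2)$ rounds. In both cases, $I$ grows by (b). After $n-1$ blocks, $I=\mathcal L$.

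Hence every agent obtains exactly the contributions of $\mathcal L$ in every exchange. By induction over the steps, all agents run FISTA on $f$ from $x_{j_0}$, and (1) applies. ∎

### 5.2 Bounding the Effect of Bad Stages

Define $\Phi(e,R)=\max\{R,\,9e^2/R\}$, and note that $\Phi(e,R)\ge3e$. Let
$$V=\Phi(\|x_{j_0}-x^*\|,R_{j_0}),\qquad e_i=\max\{\|x_i-x^*\|,V/3\},\qquad U=\max_{i\in\mathcal L}\Phi(e_i,R_i).$$
Then $\|x_i-x^*\|\le U/3$ for all $i\in\mathcal L$. Primes denote values after a stage.

**Lemma 3.** *A good stage gives $U'\le U/2$. Every stage gives $U'\le2^{11}U$, whatever the vectors $\hat x_i$ are.*

*Proof.* We begin with a claim about one agent. Suppose that $e\ge\|x_i-x^*\|$ and $e\ge2\|\hat x_i-x^*\|$. Suppose also that $0\le e'\le e/2$ if the agent moves, and $0\le e'\le e$ if it stays. Then
$$\Phi(e',R_i')\le\tfrac12\Phi(e,R_i).\tag{2}$$
If the agent moves, both terms of $\Phi$ are at least halved. If it stays, then $R_i<\|\hat x_i-x_i\|\le3e/2$. This gives $2R_i<9e^2/(2R_i)$, so $\Phi(e',2R_i)\le9e^2/(2R_i)$.

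Consider a good stage. By Lemma 2, (2) applies to $j_0$ with $e$ and $e'$ equal to its errors before and after the stage. Thus $V'\le V/2$. For any agent $i$, Lemma 2 also gives $\|\hat x_i-x^*\|\le V/6\le e_i/2$. If $i$ moves, then $e_i'\le V/6\le e_i/2$. If it stays, then $e_i'\le e_i$. Applying (2) with $e=e_i$ yields $U'\le U/2$.

In an arbitrary stage, $x_i$ changes by at most $R_i$, and $R_i'\in\{R_i/2,2R_i\}$. For $R'\in\{R/2,2R\}$,
$$\Phi(e+R,R')\le\frac{18(e+R)^2}R=\frac{18e^2}R+36e+18R\le32\,\Phi(e,R).$$
Hence $V'\le32V$, and so $e_i'\le\max\{e_i+R_i,32e_i\}$. Since $\Phi(32e,R')\le2^{11}\Phi(e,R)$, we obtain $U'\le2^{11}U$. ∎

### 5.3 Finite Time Analysis

Let $U_0$ be the initial value of $U$. It depends only on the initial errors.

**Theorem 1 (Expected Convergence Rate).** *Suppose that one of the three tests applies. Let $r\ge1$ and $T\ge\iota^{-1}\ln(2^{12r+3}n^2b)$. Then, under every attack and for all $k\ge0$,*
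$$\mathbb E\Big[\max_{i\in\mathcal L}\|x_i[k]-x^*\|^r\Big]\le(U_0/3)^r\,2^{-\frac r2\lfloor k/(bT)\rfloor},$$
*and $x_i[k]\to x^*$ almost surely. In particular, AZ achieves rate $c_0\iota$, where $c_0$ is an absolute constant divided by $n^2\sqrt\kappa\ln(n\kappa)$.*

*Proof.* By Lemma 1, given any past, a stage is bad with probability at most $2n^2be^{-\iota T}\le2^{-12r-2}$. Let $U_t$ be the value of $U$ after $t$ stages. Lemma 3 gives
$$\mathbb E[U_{t+1}^r\mid\text{past}]\le\big(2^{-r}+2^{-12r-2}2^{11r}\big)U_t^r=\tfrac54\,2^{-r}U_t^r\le2^{-r/2}U_t^r.$$
Iterating proves the bound. It also shows that $\sum_tU_t^r$ has finite mean, so $U_t\to0$ almost surely.

For the rate, take $r=2$ and the smallest admissible $T$. Since $\iota^{-1}\ge B$, rounding to a multiple of $B$ costs at most a factor of two. The rate is $(\ln2)/(bT)$. ∎

### 5.4 Unknown $M$ and $\epsilon$

The block length in Theorem 1 depends on $M$ and on the sensor. We now remove this dependence for the threshold sensor, and hence also for the fixed-mean sensor. We use Lepski's selection rule [22] together with a growing set, as in [5].

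**Proposition 1.** *On static graphs, a single algorithm that knows neither $M$ nor $\epsilon$ achieves a positive rate for every $M$ and every threshold sensor. Its packets in round $k$ carry $O(\log k)$ names and vectors.*

*Proof.* We use the following test. A content is accepted if it appears in every round of the block and
$$\sum_k\ \prod_{\text{copies}}(1-2\alpha)<0.$$
Let $g=(2\epsilon)^{M+1}$. Each product has conditional mean at least $g$ if all copies are forged, and at most $-g$ if one is genuine. Only the at most $M+n$ contents of the first round can be accepted. For the analysis, set the product to $g$ in rounds where the content is absent. The Azuma–Hoeffding inequality then shows that, given any past, a stage is bad with probability at most $bn(M+n)e^{-g^2T/2}$.

For each $j\ge0$, run $j$ executes Algorithm 1 with this test and $T=2^j$, starting in round $b2^j$. A packet has one field for each active run, and each run treats its own field as the content. After $k$ rounds, an active run $j$ has completed $t_j=\lfloor k/(b2^j)\rfloor-1$ stages and has estimates $x_i^{(j)}$. Define
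$$J=\{j:t_j\ge\sqrt k\},\qquad\rho_j=2^{-t_j/4}.$$
Agent $i$ selects the smallest $j\in J$ such that $\|x_i^{(j)}-x_i^{(l)}\|\le2\rho_l$ for all $l\in J$ with $l\ge j$. It outputs the projection of $x_i^{(j)}$ onto the ball of radius $k$ around $x_i[0]$. If $J$ is empty, it outputs $x_i[0]$.

Let $j^*$ be the smallest $j$ with $2^{24}bn(M+n)\le\exp(2^jg^2/4)$. Take $k\ge4$ so large that $j^*\in J$, $U_0\le2^{\sqrt k/4}$, and all the balls contain $x^*$. Consider $j\in J$ with $j\ge j^*$, and note that $t_j\ge k/(2b2^j)$. By a union bound over subsets of stages, the probability that more than $t_j/24$ stages of run $j$ are bad is at most
$$2^{t_j}\Big(bn(M+n)e^{-2^jg^2/2}\Big)^{t_j/24}\le e^{-2^jg^2t_j/96}\le e^{-g^2k/(192b)}.$$
Otherwise, Lemma 3 gives $\|x_i^{(j)}-x^*\|\le U_02^{-t_j/2}\le\rho_j$ for all $i$.

If the latter holds for all these $j$, then $j^*$ satisfies the selection condition, because $\rho_j$ is nondecreasing. The selected index is then at most $j^*$, and the error is at most $3\rho_{j^*}$. In any case, the error is at most $2k$. The expected maximum squared error is therefore at most
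$$9\cdot2^{-t_{j^*}/2}+4k^2(1+\log_2k)\,e^{-g^2k/(192b)},$$
which decays geometrically in $k$. ∎

## 6 Optimal Convergence Rates

In this section the graph is static. We show that the dependence on $M$ in Theorem 1 is essentially the best possible.

### 6.1 Bounding the Rate of Any Algorithm

Let $H_0$ and $H_1$ be laws of a multiset of $N$ observations. We call them an *$N$-pair* if the attacker, by randomizing its assignment of laws, can produce $H_0$ with $N$ forged packets and $H_1$ with one genuine and $N-1$ forged packets.

**Lemma 4.** *Let $(H_0,H_1)$ be an $N$-pair. Consider an instance in which agent $i$ has $\nu\ge1$ in-neighbors, where $\nu N\le M$. Let $x_i^\circ$ minimize $f_i$ over $\mathcal X$. For every algorithm, there are an attack on this instance (world 1) and an attack on the instance $\mathcal L=\{i\}$ (world 0) such that, for all $k$,*
$$\mathbb E_1\|x_i[k]-x^*\|^2+\mathbb E_0\|x_i[k]-x_i^\circ\|^2\ge\frac{\|x^*-x_i^\circ\|^2}{4}\big(1+\chi^2(H_1\|H_0)\big)^{-\nu k}.$$
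*Consequently, every $M$-pair satisfies*
$$\gamma^*(M)\le\ln\big(1+\chi^2(H_1\|H_0)\big).\tag{3}$$

*Proof.* In world 1, the attacker adds $N-1$ copies to each genuine packet that reaches $i$, so that the $N$ observations have law $H_1$. It does this independently for each sender and round. The other agents receive only genuine packets, with a fixed law in $\mathcal P$.

In world 0, the attacker privately simulates all the other agents of world 1, including their observations, and feeds them the broadcasts of $i$. Whenever a simulated in-neighbor broadcasts, the attacker sends $N$ copies to $i$, with observations of law $H_0$.

Draw a multiset for silent in-neighbors as well, and leave it unused. In both worlds, $x_i[k]$ is then the same function of the agents' private randomness, the other agents' observations, and $\nu k$ multisets. These multisets are independent of each other and of the rest, and only their law differs between the worlds.

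Let $\pi_0$ and $\pi_1$ be the two joint densities, and let $\beta=\int\sqrt{dH_0\,dH_1}$. Every point $x$ satisfies $\|x-x^*\|^2+\|x-x_i^\circ\|^2\ge\frac12\|x^*-x_i^\circ\|^2$. So the left side of the claim is at least $\frac12\|x^*-x_i^\circ\|^2\int\min(\pi_0,\pi_1)$. By the Cauchy–Schwarz inequality,
$$\int\min(\pi_0,\pi_1)\ge\tfrac12\Big(\int\sqrt{\pi_0\pi_1}\Big)^2=\tfrac12\beta^{2\nu k}.$$
We may assume that $\chi^2$ is finite. With $\Lambda=dH_1/dH_0$, Hölder's inequality gives
$$1=H_0[\Lambda]\le H_0[\Lambda^{1/2}]^{2/3}H_0[\Lambda^2]^{1/3}.$$
Hence $\beta^2\ge1/(1+\chi^2)$, which proves the first claim.

For (3), take a directed cycle with costs $f_j(x)=\frac\mu2\|x-a_j\|^2$, where the $a_j\in\mathcal X$ are chosen so that $a_i$ differs from their average. Then $\nu=1$. ∎

Forgetting the order of a tuple cannot increase $\chi^2$, so we may compute the bound (3) with ordered tuples.

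**Remark 1.** Lemma 4 remains true if each of the $n$ names has an unforgeable signing key. In world 1 the attacker only replays packets. In world 0 it signs only for names outside $\mathcal L$, whose keys it controls.

### 6.2 The Four Regimes

For a finite sensor, let $\mathcal A_0$ be the union of the supports of the laws in $\mathcal Q$. Let $\mathcal F$ be the set of all laws supported in $\mathcal A_0$. Every law in $\operatorname{aff}\mathcal Q$ belongs to $\mathcal F$, so exactly one of the following cases occurs.

**Theorem 2 (Classification of Sensors).** *Fix a finite sensor, $n$, and $\kappa$.*

*i) If $\mathcal P\cap\mathcal F=\emptyset$, then $\inf_M\gamma^*(M)>0$.*

*ii) If $\mathcal P$ meets $\mathcal F$ but not $\operatorname{aff}\mathcal Q$, then $\gamma^*(M)=\Theta(1/M)$.*

*iii) If $\mathcal P$ meets $\operatorname{aff}\mathcal Q$ but not $\mathcal Q$, then $\gamma^*(M)>0$ for all $M$, and $\gamma^*(M)=e^{-\Theta(M)}$.*

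*iv) If $\mathcal P$ meets $\mathcal Q$, then no algorithm converges in probability on all instances, even for $M=1$.*

*In the first three cases, AZ attains the stated order.*

*Proof.* i) The support test applies with $\mathcal A_1=\mathcal A\setminus\mathcal A_0$, and $g>0$ by compactness. Its value of $\iota$ does not depend on $M$.

ii) Some linear functional strictly separates the compact convex set $\mathcal P$ from $\operatorname{aff}\mathcal Q$. It is bounded on one side on that affine set, so it is constant there. Subtracting the constant and rescaling gives a function $w$ for the sum test. Theorem 1 yields $\gamma^*(M)=\Omega(1/M)$.

For the converse, take $P\in\mathcal P\cap\mathcal F$. By convexity, some $Q\in\mathcal Q$ has support $\mathcal A_0$. Let $H_0=Q^{\otimes M}$, and obtain $H_1$ by giving law $P$ to a uniformly random coordinate. Under $H_0$, the likelihood ratio is the average of $M$ independent copies of $dP/dQ$. Hence
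$$\chi^2(H_1\|H_0)=\chi^2(P\|Q)/M<\infty,\tag{4}$$
and (3) applies.

iii) Strict separation of $\mathcal P$ from $\mathcal Q$, followed by a shift and a rescaling, gives $\varphi$ and $\theta$ for the product test. Theorem 1 yields $\gamma^*(M)\ge c_0\theta^{2M}/(8(M+n))$.

For the converse, take $P\in\mathcal P\cap\operatorname{aff}\mathcal Q$, and take $Q$ in the relative interior of $\mathcal Q$. For small $\lambda\in(0,1)$, the point $Q'=Q+\frac\lambda{1-\lambda}(Q-P)$ belongs to $\mathcal Q$, and
$$Q=\lambda P+(1-\lambda)Q'.\tag{5}$$
Expanding one coordinate at a time gives
$$Q^{\otimes N}-(1-\lambda)^NQ'^{\otimes N}=\sum_{j=1}^N\lambda(1-\lambda)^{j-1}\,Q'^{\otimes(j-1)}\otimes P\otimes Q^{\otimes(N-j)}.\tag{6}$$
Let $H^{(N)}$ be this measure divided by its mass $1-(1-\lambda)^N$. The right side of (6) shows that $H^{(N)}$ can be produced with exactly one genuine packet. Thus $(Q^{\otimes M},H^{(M)})$ is an $M$-pair. The left side shows that its likelihood ratio, and therefore also $1+\chi^2$, is at most $1/(1-(1-\lambda)^M)$. By (3),
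$$\gamma^*(M)\le-\ln\big(1-(1-\lambda)^M\big).$$

iv) A law in $\mathcal P\cap\mathcal Q$ gives a $1$-pair with $H_0=H_1$. Then $x_i[k]$ has the same law in the two worlds of Lemma 4, whose optimal points differ. ∎

**Remark 2.** Independence is necessary in case iii). Suppose that only the marginal law of each forged observation has to lie in $\mathcal Q$, and let $M\ge1/\lambda$. In world 0, the attacker can give law $P$ to a uniformly random copy and law $Q'$ to the others. By (5), each marginal lies on the segment between $Q'$ and $Q$. The result has the same law as one genuine and $M-1$ forged copies, so convergence is impossible.

### 6.3 The Fixed-Mean and Threshold Sensors

**Theorem 3.** *For the fixed-mean sensor,*
$$\frac{c_0\epsilon^2}{2(M+n)}\le\gamma^*(M)\le\frac{4\epsilon^2}{pqM}.$$
*For the threshold sensor, with $\theta=1-q/p=4\epsilon/(1+2\epsilon)$,*
$$\frac{c_0\,\theta^{2M}}{8(M+n)}\le\gamma^*(M)\le\frac{(\theta^2/p)^M}{(1-\theta^M)^2}.\tag{7}$$
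*Moreover, for the threshold sensor, both $\liminf_{M\to\infty}\gamma^*(M)^{1/M}$ and $\limsup_{M\to\infty}\gamma^*(M)^{1/M}$ equal $(16+o(1))\epsilon^2$ as $\epsilon\to0$.*

*Proof.* For the fixed-mean sensor, use the sum test with $w(\alpha)=\alpha-q$ and $g=2\epsilon$. The upper bound follows from (3) and (4) with $P=\mathrm{Ber}(p)$ and $Q=\mathrm{Ber}(q)$.

For the threshold sensor, use the product test with $\varphi(\alpha)=1-\alpha/p$. This function takes values in $[-1,1]$, and it satisfies $P[\varphi]\le0$ and $Q[\varphi]\ge\theta$. For the upper bound, (5) holds with the same two Bernoulli laws, with $Q'$ the point mass at $0$, and with $1-\lambda=\theta$. Then (6) gives
$$\chi^2\big(H^{(M)}\,\|\,Q^{\otimes M}\big)=\Big(\frac{\theta^M}{1-\theta^M}\Big)^2\big(p^{-M}-1\big),$$
which proves (7).

It remains to show that $\limsup_M\gamma^*(M)^{1/M}\le(1+o(1))\theta^2$. The attack above loses the factor $p^{-M}$ because its discrepancy sits on the rare outcome in which all observations are zero. We construct an attack that moves the discrepancy to typical outcomes.

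*Step 1: a polynomial.* All observations will lie in $\{0,1\}$, so a multiset is described by its number of ones. In the variable $z$, the generating function of $\mathrm{Ber}(q)$ is $y=p+qz$, and that of $\mathrm{Ber}(p)$ is $(y-\theta)/(1-\theta)$. Let $a=\lfloor M/2\rfloor$ and $\ell=\lceil8\theta M\rceil$. Take $\epsilon$ small and $M$ large, so that $a+\ell\le M$. With $u=y/p=1+(q/p)z$, define
$$S=\sum_{i=0}^{\ell}\binom{a+\ell}i u^i(1-u)^{a+\ell-i}=\sum_jS_jy^j=\sum_cs_cz^c.$$
By the binomial theorem, $1-S$ is the corresponding sum over $i>\ell$. Hence $S_0=1$. With $v=\theta/p\le2\theta$, we also get
$$\sum_{j\ge1}|S_j|\theta^j\le\sum_{i>\ell}\binom{a+\ell}iv^i(1+v)^{a+\ell-i}\le e^{-\ell-1}(1+v+ev)^M\le e^{4vM-\ell-1}\le e^{-1}.$$
Therefore every partial sum $\sum_{i\le j}S_i\theta^i$ is at least $1/2$.

*Step 2: the attack.* Let $\eta=\theta^M/\sum_jS_j\theta^j$, so that $0<\eta\le2\theta^M$. The polynomial $y^M-\eta S$ has degree at most $M$ and vanishes at $y=\theta$. Comparing coefficients gives
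$$y^M-\eta S=(y-\theta)\sum_{j=0}^{M-1}A_jy^j,\qquad A_j=\eta\,\theta^{-j-1}\sum_{i\le j}S_i\theta^i>0.\tag{8}$$
To produce $H_1$, the attacker draws $j$ with probability proportional to $A_j$. It assigns $\mathrm{Ber}(p)$ to the genuine packet, $\mathrm{Ber}(q)$ to $j$ forged copies, and the point mass at $0$ to the other $M-1-j$ copies. By (8), the generating function of $H_1$ is proportional to $y^M-\eta S$.

Let $H_0=\mathrm{Bin}(M,q)$, whose generating function is $y^M$, and let $\sigma=\sum_cs_c$. Then $H_1(c)=(H_0(c)-\eta s_c)/(1-\eta\sigma)$, and
$$\chi^2(H_1\|H_0)=\frac{\eta^2}{(1-\eta\sigma)^2}\Big(\sum_c\frac{s_c^2}{H_0(c)}-\sigma^2\Big).\tag{9}$$

*Step 3: the divergence.* Since $1-u=-(q/p)z$, we have $s_c=0$ unless $a\le c\le a+\ell$. In this range, $H_0(c)\ge\binom M{a+\ell}q^M$. Furthermore,
$$\sum_c|s_c|\le2^\ell\sum_{i\le\ell}\binom Mi\le(2eM/\ell)^\ell.$$
The $M$-th root of the last bound tends to $(e/(4\theta))^{8\theta}$. For small $\epsilon$, it follows that $\eta\sigma\to0$ as $M\to\infty$. Let $h_2$ be the binary entropy. Then (3) and (9) give
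$$\limsup_{M\to\infty}\gamma^*(M)^{1/M}\le\theta^2\cdot\frac{(e/(4\theta))^{16\theta}}{q\,2^{h_2(1/2+8\theta)}}.$$
The fraction tends to $1$ as $\epsilon\to0$. Together with the lower bound in (7) and $\theta^2=(16+o(1))\epsilon^2$, this completes the proof. ∎

## 7 Optimization over Time-Varying Graphs

We now consider Assumption 2(ii). Besides moving agents, it covers a man-in-the-middle attacker that moves between links, because replacing a packet amounts to removing an edge and adding a forged packet. Each link may be attacked in $B-1$ rounds of every window, so there may be no trustworthy link to learn.

**Theorem 4 (Time-Varying Graphs).** *Fix a finite sensor, $n$, and $\kappa$.*

*i) If $\mathcal P\cap\operatorname{aff}\mathcal Q=\emptyset$, then AZ achieves rate $\Omega(1/(B^2M))$ for all $B$ and $M$.*

*ii) If $\mathcal P\cap\operatorname{aff}\mathcal Q$ contains a law of full support, then for all sufficiently large $B$, no algorithm converges in probability on all instances, even for $M=1$.*

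*Thus, if all laws in $\mathcal P$ have full support, the problem is solvable for every $B$ if and only if $\mathcal P\cap\operatorname{aff}\mathcal Q=\emptyset$.*

*Proof.* i) The sum test applies, as in the proof of Theorem 2(ii). Use Theorem 1 with $\omega=1/(Bn^2)$.

ii) Let $P$ be the law of full support, and take $Q$, $Q'$, and $\lambda$ as in (5). Then $Q$ also has full support. Define
$$\zeta=\max_{a\in\mathcal A}\frac{(1-\lambda)Q'(a)}{Q(a)}=\max_{a\in\mathcal A}\Big(1-\frac{\lambda P(a)}{Q(a)}\Big)\in[1-\lambda,1).$$

In world 1, let $\mathcal L=\{1,2\}$, with costs chosen so that $x^*$ does not minimize $f_1$ over $\mathcal X$. The edge from 1 to 2 is always present, with law $P$. For each window, the attacker independently draws $j\in[B]$ with probability proportional to $(1-\lambda)^{j-1}$. It lets the packet of agent 2 through only in round $j$ of the window, with law $P$. In the other rounds it delivers a forged copy instead, with law $Q'$ before round $j$ and law $Q$ after it. Assumption 2(ii) holds. By (6), the observations of agent 1 in each window have law $H^{(B)}$. As before, an observation is drawn but left unused when agent 2 is silent.

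Under $H^{(B)}$, the conditional law of the next observation given $a_1,\dots,a_t$, where $t<B$, is
$$\frac{Q-\xi Q'}{1-\xi},\qquad\xi=(1-\lambda)^B\prod_{s=1}^t\frac{Q'(a_s)}{Q(a_s)}\le\zeta^B.$$
This law lies in $\operatorname{aff}\mathcal Q$ and tends to $Q$ uniformly as $B\to\infty$. Since $Q$ is in the relative interior of $\mathcal Q$, the law belongs to $\mathcal Q$ for every history once $B$ is large.

In world 0, let $\mathcal L=\{1\}$. The attacker simulates agent 2 and delivers each of its packets as one forged packet with the conditional law above. It draws the observations of silent rounds privately. The view of agent 1 has the same law in both worlds, while the optimal points differ. ∎

The conclusion of part i) holds for the fixed-mean sensor, with $w(\alpha)=\alpha-q$. The conclusion of part ii) holds for the threshold sensor, because the attacker can restrict itself to laws on $\{0,1\}$, where $\operatorname{aff}\mathcal Q$ contains $\mathrm{Ber}(p)$.

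## 8 Conclusion

In this work, we showed that exact distributed optimization at a geometric rate does not require agents to know who sent a packet. Any separation between genuine and forged trust observations suffices on a static graph, for any number of forged packets. The cost depends on whether the contribution of every forged law can be cancelled in expectation while the genuine signal is kept. If it can, the slowdown is at most linear in $M$, and attackers that move between links can be tolerated. If it cannot, the slowdown is exponential, and for genuine laws of full support, sufficiently intermittent links make the problem unsolvable. For the design of trust sensors, this means that a *predictable* response to forged packets can matter more than a low one.

Our bounds match in their dependence on $M$, but we do not claim that the dependence on $n$, $\kappa$, or $B$ is optimal. The lower bounds use an attacker that can copy a packet within the same round, with no information carried by the order of arrival. Finally, AZ relays gradients to all agents and offers no privacy guarantee.

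## References

[1] S. Gil, S. Kumar, M. Mazumder, D. Katabi, and D. Rus, "Guaranteeing spoof-resilient multi-robot networks," *Autonomous Robots*, vol. 41, no. 6, 2017.

[2] S. Gil, M. Yemini, A. Chorti, A. Nedić, H. V. Poor, and A. J. Goldsmith, "How physicality enables trust: A new era of trust-centered cyberphysical systems," arXiv:2311.07492, 2023.

[3] M. Yemini, A. Nedić, A. J. Goldsmith, and S. Gil, "Characterizing trust and resilience in distributed consensus for cyberphysical systems," *IEEE Trans. Robotics*, vol. 38, no. 1, 2022.

[4] M. Yemini, A. Nedić, S. Gil, and A. J. Goldsmith, "Resilience to malicious activity in distributed optimization for cyberphysical systems," in *IEEE CDC*, 2022.

[5] A. K. Dayı, O. E. Akgün, S. Gil, M. Yemini, and A. Nedić, "Fast distributed optimization over directed graphs under malicious attacks using trust," arXiv:2407.06541, 2024.

[6] O. E. Akgün, A. K. Dayı, S. Gil, and A. Nedić, "Learning trust over directed graphs in multiagent systems," in *L4DC*, 2023.

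[7] F. Mallmann-Trenn, M. Cavorsi, and S. Gil, "Crowd vetting: Rejecting adversaries via collaboration with application to multi-robot flocking," arXiv:2012.06291, 2020.

[8] O. E. Akgün, S. Aydın, S. Gil, and A. Nedić, "Multi-agent trustworthy consensus under random dynamic attacks," arXiv:2504.07189, 2025.

[9] V. Renganathan, K. Fathian, S. Safaoui, and T. Summers, "Spoof resilient coordination in distributed and robust robotic networks," *IEEE Trans. Control Systems Technology*, 2022.

[10] I. Csiszár and P. Narayan, "The capacity of the arbitrarily varying channel revisited: Positivity, constraints," *IEEE Trans. Information Theory*, vol. 34, no. 2, 1988.

[11] O. Kosut and J. Kliewer, "Authentication capacity of adversarial channels," in *IEEE Information Theory Workshop*, 2018.

[12] F. G. S. L. Brandão, A. W. Harrow, J. R. Lee, and Y. Peres, "Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements," *IEEE Trans. Information Theory*, vol. 66, no. 8, 2020.

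[13] V. Feldman, A. McMillan, and K. Talwar, "Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling," in *IEEE FOCS*, 2021.

[14] N. Natarajan, I. S. Dhillon, P. Ravikumar, and A. Tewari, "Learning with noisy labels," in *NeurIPS*, 2013.

[15] R. G. Gallager, "Low-density parity-check codes," *IRE Trans. Information Theory*, vol. 8, no. 1, 1962.

[16] S. Rajagopalan and L. J. Schulman, "A coding theorem for distributed computation," in *ACM STOC*, 1994.

[17] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Automatic Control*, vol. 45, no. 7, 2000.

[18] R. Chen, M. Menickelly, and K. Scheinberg, "Stochastic optimization using a trust-region method and random models," *Mathematical Programming*, vol. 169, 2018.

[19] B. Turan, C. A. Uribe, H.-T. Wai, and M. Alizadeh, "Robust distributed optimization with randomly corrupted gradients," arXiv:2106.14956, 2021.

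[20] K. Scheinberg and M. Xie, "Stochastic adaptive optimization with unreliable inputs: A unified framework for high-probability complexity analysis," arXiv:2511.19411, 2025.

[21] A. Beck, *First-Order Methods in Optimization*. SIAM, 2017.

[22] O. V. Lepskii, "On a problem of adaptive estimation in Gaussian white noise," *Theory of Probability and Its Applications*, vol. 35, no. 3, 1991.
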